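# Wait-Free Constant-Time Snapshots from Word-Size Objects: Sharing a Handle Requires Consensus

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how strong the base objects of a constant-time snapshot algorithm must be. In the interface of Wei et al., taking a snapshot returns a handle, through which processes later read old values one at a time. For read/write registers this interface has consensus number 1, yet their algorithm relies on CAS. We consider deterministic, wait-free, linearizable implementations for $n$ processes in which up to $k$ processes may share a handle. If base objects have $\mathrm{polylog}(n)$ bits, then constant-time snapshots and updates require consensus number at least $k$. With weaker objects of that size, taking snapshots in $n^{1-\varepsilon}$ steps forces updates to take $\Omega(\log n/\log\log n)$ steps. If updates of different registers modify disjoint memory, then weaker objects of any size need $n-1$ steps to take a snapshot.

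Consensus number $k$ is also enough. For single-writer registers and executions with polynomially many operations, we give an algorithm in which snapshots, writes and ordinary reads take constant time, and reading through a handle takes $O(\log n)$ steps. For $k=1$ it uses only registers and one max register. A second lower bound shows that, if snapshots and updates take constant time, this reading time is optimal for word-size objects whose operations commute or overwrite one another, such as swap, test&set and fetch&add.

## 1 Introduction

Multiprocessor programs often need to read many locations as if at a single instant, while other processes continue to update them. Classical snapshot algorithms [1] return a copy of all the locations, which is wasteful when a query needs only a few.

Wei, Ben-David, Blelloch, Fatourou, Ruppert and Sun [23] showed how to avoid the copy. Their *camera* has a constant-time `takeSnapshot` operation that returns a handle. Any process can pass the handle to `readSnapshot` to learn the value that an object had when the snapshot was taken. Updates and ordinary reads also take constant time. The central mechanism is that each new version starts without a timestamp, and the processes that encounter it use compare&swap (CAS) to agree on one.

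The versioned objects in [23] are themselves CAS objects, so CAS is available. But the same interface makes sense for ordinary registers, and then no strong primitive is needed for computability: a classical snapshot can serve as the handle. Is agreement on timestamps a convenience of one algorithm, or is it what makes constant time possible?

We show that the answer depends on the number $k$ of processes that may use the same handle. Our results concern deterministic, wait-free, linearizable implementations for $n$ processes.

1. Suppose the base objects have $w$ bits and cannot solve $k$-process consensus, where $2\le k\le n$. If `takeSnapshot` takes $s$ steps, then some update takes at least $\log((n-1)/s)/\log(6w+6)$ steps, however slow `readSnapshot` is.

2. Suppose instead that these objects have any size, but updates are *local*: when run alone, updates of different registers modify disjoint memory, as they do in [23]. Then `takeSnapshot` needs $n-1$ steps.

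3. For every $k$, word-size objects of consensus number $k$ support constant-time snapshots, writes and reads of single-writer registers, in executions with polynomially many operations. A `readSnapshot` takes $O(\log n)$ steps.

4. Even when $k=1$, constant-time snapshots and updates force `readSnapshot` to take $\Omega(\log n)$ steps if the base objects have $\mathrm{polylog}(n)$ bits and are *interfering*, meaning that their operations commute or overwrite one another.

Thus every level of Herlihy's hierarchy [13] is separated from the one below by the time needed to implement an object of consensus number 1. Some restriction, such as size or locality, is unavoidable in the lower bounds, because an entire atomic snapshot object also has consensus number 1.

***Shared Handles.*** A fast `takeSnapshot` cannot notice all the updates that are in progress. We show that, as a result, its contents can still be undecided after it returns. The processes that hold the handle must then settle the contents among themselves, and we extract a consensus protocol from the way they do it. For word-size objects, the argument also shows that fast snapshots and updates require `readSnapshot` to do more than read and write, even if updates may use CAS.

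***Private Handles.*** Readers of *different* snapshots need not agree. They only need to avoid inversions, in which an earlier snapshot contains an update that a later one misses. Our algorithm avoids inversions by agreeing on timestamps approximately. The fourth result shows that the logarithmic cost of doing so is inherent for interfering objects.

***Contributions.*** The paper provides:

- The exact consensus number needed for constant-time snapshots and updates from word-size objects (Corollary 7).
- A multi-scanner algorithm with constant-time snapshots and single-writer updates that uses no CAS when handles are private (Theorem 2).
- A matching lower bound for reading private snapshots with interfering objects (Theorem 8).
- An algorithm showing that the first lower bound is tight for $\log^{1+\varepsilon}n\le w\le n$ and constant-time snapshots (Theorem 11).

Table 1 collects the bounds.

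| Base objects | Processes per handle | `takeSnapshot` | Update | `readSnapshot` | Reference |
|---|---|---|---|---|---|
| CAS | $n$ | $O(1)$ | $O(1)$ | $O(1+\text{later updates})$ | [23] |
| Word-size, consensus number $k$ | $k$ | $O(1)$ | $O(1)$ | $O(\log n)$ | Thm. 2 |
| $w$ bits, consensus number $<k$ | $k\ge2$ | $\le n^{1-\varepsilon}$ | $\mathbf{\Omega(\log n/\log w)}$ | any | Thm. 6 |
| Any size, consensus number $<k$ | $k\ge2$ | $\mathbf{\ge n-1}$ | local | any | Thm. 6 |
| $\mathrm{polylog}(n)$ bits, interfering | 1 | $\le n^{1-\varepsilon}$ | $O(1)$ | $\mathbf{\Omega(\log n)}$ | Thm. 8 |
| Consensus number 1, $\log^{1+\varepsilon}n\le w\le n$ bits | $n$ | $1$ | $O(\log n/\log w)$ | $O(\log n/\log w)$ | Thm. 11 |

**Table 1.** A bold entry is a lower bound implied by the rest of its row, and $\varepsilon>0$ is any constant. Our upper bounds are for single-writer registers and polynomially many operations.

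## 2 Related Work

Several algorithms separate taking a snapshot from reading it. Bashari and Woelfel [5] gave a single-writer algorithm with constant-time snapshots and logarithmic-time updates and reads. Bashari, Chan and Woelfel [4] made updates constant-time and allowed arbitrary read-modify-write components. Both use fetch&increment and CAS, and in both a process reads only its own latest snapshot. Jayanti, Jayanti and Jayanti [18] achieved constant time for all operations with a single scanner, and this was later extended to an archive of snapshots [17]. For classical snapshots with one scanner, registers already allow constant-time updates [9].

The closest lower bound is due to Sulimany, Cory and Petrank [22]. They proved that ordinary reads in such algorithms must write to shared memory, under structural assumptions on how snapshots and updates interact. Their result does not address which primitives are needed. Our proofs use no ordinary reads.

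There are many time lower bounds for classical snapshots. Jayanti, Tan and Toueg [19] proved a linear bound for scans from historyless objects. Israeli and Shirazi [16] and Attiya, Ellen and Fatourou [3] proved linear bounds for updates when memory is partitioned among the writers or components. Hendler and Khait [12] gave a logarithmic trade-off between scans and updates for read, write and CAS. These bounds concern a scan that returns the contents of the snapshot. They do not carry over to handles, as [23] demonstrates.

Ellen, Gelashvili, Shavit and Zhu [8] argued that consensus numbers are a poor guide to real instruction sets, since weak instructions can become strong when applied to the same word. We measure the consensus number of all the base objects together, with all their operations.

Our proofs build on several known ideas. Hiding a step among other steps on a small word follows the process-hiding technique of Chan, Giakkoupis and Woelfel [6] for recoverable mutual exclusion. Valency arguments come from [10, 13], and the passage from two competing teams to consensus is as in Ruppert [20]. Approximate agreement [7] has logarithmic-time algorithms from multi-writer registers [21], and our subroutine is a simple version of that approach. Logarithmic lower bounds for it are known in iterated models [15], including with test&set [11]. The induction in Section 6 is similar in spirit, but treats a task with one-bit outputs in non-iterated memory. The algorithm in Section 7 is the tree of Aspnes, Attiya, Censor-Hillel and Ellen [2] with wider nodes.

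## 3 Versioned Registers

We first specify the read/write version of the interface in [23].

**Definition 1** (Camera and Versioned Registers). Each process $p\in\{0,\dots,n-1\}$ owns a *versioned register* $X_p$, initially 0. All the registers belong to one *camera*. Their sequential behavior is as follows.

- $X_p$.`vWrite`$(v)$, which only $p$ may call, sets the value of $X_p$ to $v$.
- $X_p$.`vRead`$()$ returns the value of $X_p$.
- `takeSnapshot`$()$ returns a handle.
- $X_p$.`readSnapshot`$(h)$, where $h$ was returned by an earlier `takeSnapshot`, returns the value that $X_p$ had at that `takeSnapshot`.

A *$k$-shared* camera has the precondition that the result of each `takeSnapshot` is used by at most $k$ processes, counting its caller. Handles are *private* if $k=1$. The interface in [23] has $k=n$.

***Model.*** Processes are asynchronous. A step applies one deterministic operation to one base object and includes any local computation that follows. Any process may apply any operation of a base object. Implementations are deterministic, wait-free and linearizable [14].

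A configuration consists of the process states and the *memory*, which is the state of every base object. We write $Cp$ for the configuration reached from $C$ by the next step of $p$. The *consensus number* of a set of types is the largest number of processes that can solve wait-free consensus using registers and objects of those types, initialized to any states.

### 3.1 A Linearizable Implementation

Algorithm 1 implements a $k$-shared camera for executions with at most $M$ operations. It uses registers and one *max register*, whose `writeMax` operation replaces its value by the argument if the argument is larger.

For $k\ge2$ it also uses *$k$-consensus objects*. The first $k$ `propose` operations on such an object return the first value proposed. The object then enters a fixed state in which every operation returns $\bot$.

```
 1  takeSnapshot():                        // by process p
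 2    c = clock.read()
 3    clock.writeMax(c+1)
 4    return n*c + p

 5  estimate(j):
 6    c = clock.read()
 7    x = ts[j]
 8    if x != TBD: return x
 9    ts[j] = c;  return c

10  vWrite(v):
11    j = top + 1;  val[j] = v
12    low[j] = clock.read()
13    top = j
14    estimate(j)

15  vRead():
16    j = top
17    estimate(j);  return val[j]

18  readSnapshot(h):
19    J = top
20    j = largest i <= J with low[i] <= floor(h/n)   // binary search
21    if approx(j, n*estimate(j)) > h: j = j-1
22    if k > 1: j = dec[h].propose(j)
23    return val[j]

24  approx(j, y):                          // R = ceil(log2(n*M))
25    for delta = 2^(R-1), ..., 2, 1:
26      for each odd multiple z of delta with 0 < |y-z| <= delta:
27        side = sign(y-z)
28        flag[j][z][side] = true
29        if flag[j][z][-side]: y = z; break
30    return y
```

**Algorithm 1.** The max register `clock` is shared by all versioned registers. Each versioned register has its own copy of the other shared variables. Initially `clock`, `top`, `val[0]`, `low[0]` and `ts[0]` are 0, the other entries of `ts` are `TBD`, and all flags are false. A process that repeats a `readSnapshot` with the same register and handle returns its previous answer.

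***The Camera.*** As in [23], a snapshot advances a global clock. We append the process identifier to the clock value so that different snapshots get different handles.

***Timestamps.*** The routine `estimate` plays the role of `initTS` in [23], with a plain write in place of CAS. Several processes may therefore store different timestamps for one version. Each reads the clock *before* checking that the timestamp is missing, which ensures that any of these timestamps would be a correct choice.

***Reading a Snapshot.*** Line 20 finds the only version whose membership in the snapshot is in doubt. Line 21 runs approximate agreement on the first handle that should see this version. Any two outputs differ by at most 1. So if the version is visible to handle $h$, it is visible to every larger handle. Processes that use the *same* handle might still disagree, and Line 22 resolves that disagreement.

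***Correctness.*** The following theorem summarizes the algorithm.

**Theorem 2.** *For $1\le k\le n$, Algorithm 1 is a wait-free linearizable $k$-shared camera in executions with at most $M$ operations. The operations `takeSnapshot`, `vWrite` and `vRead` take $O(1)$ steps, and `readSnapshot` takes $O(\log(nM))$ steps. Each base object holds $O(\log(nM))$ bits or one user value, and together the base objects have consensus number $k$.*

Appendix A contains the proof. The linearization points are as follows.

- A `takeSnapshot` that reads $c$ is linearized when the clock changes from $c$ to $c+1$. Ties are ordered by handle.
- The $j$th `vWrite` of a register is linearized between its Line 13 and the first write to `ts[j]`, at a position determined by the outputs of `approx`.
- A `vRead` that returns version $j$ is linearized at Line 16 or immediately after the $j$th `vWrite`, whichever is later.
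- A `readSnapshot` is linearized at its last step.

## 4 Hiding an Update from a Snapshot

Our lower bounds use only *short* executions, in which each process performs at most one `vWrite(1)` or `takeSnapshot`, followed by at most one `readSnapshot`. They also apply to the versioned CAS objects of [23], with `vCAS(0,1)` in place of `vWrite(1)`.

Fix an implementation. Let $s,u,t\ge1$ be upper bounds on the steps taken by `takeSnapshot`, `vWrite` and `readSnapshot`, respectively, in short executions. When convenient, we let a process that has finished its operation take dummy steps, which read a private register.

**Definition 3.** A base object has *masking number at most $\mu$* if the following holds for every state and every list $o_1,\dots,o_\mu$ of its operations, with repetitions allowed. There are two sequences of distinct indices such that some index occurs in only one of them, and the two corresponding sequences of operations lead to the same state.

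An object with $w$ bits has masking number at most $w+1$: two of the $2^{w+1}$ subsets of the list, each applied in index order, must lead to the same state.

An object of any size that supports read, write, swap, test&set, fetch&increment, `writeMax` and CAS has masking number at most 4. An operation that leaves the state unchanged can be omitted. A write, swap or test&set hides any preceding operation. Otherwise, two of the four operations are of the same kind. Two increments are interchangeable, the larger of two `writeMax` operations hides the smaller, and a CAS that changes the state makes the other CAS fail.

**Definition 4.** Updates are *local* if no base object is modified by the `vWrite(1)` operations of two different processes, when each is run alone from the initial configuration.

For the rest of the paper, let

$$
\Lambda=\begin{cases}1&\text{if updates are local,}\\ (6\mu)^u&\text{otherwise, where }\mu\text{ bounds the masking numbers of the base objects.}\end{cases}
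$$

The next lemma moves from a world without an update to a world in which the update is complete. Every change along the way can be made *after* the snapshots have returned.

**Lemma 5.** *Designate $r$ processes as readers and $N>rs\Lambda$ others as updaters. There are an updater $q$ and configurations $D_0,\dots,D_u$ with these properties.*

1. *Each $D_i$ is reached by an execution in which updaters take steps of their `vWrite(1)` operations, and then the readers perform one complete `takeSnapshot` each, one after another in a fixed order. Each reader has the same state in all the $D_i$.*
2. *Process $q$ takes no steps in the execution leading to $D_0$. It completes its `vWrite` in the execution leading to $D_u$.*
3. *For $i<u$, the memory of $D_{i+1}$ equals the memory of $D_i$ or the memory of $D_iq$.*

The proof is in Appendix B. It advances many updaters one step at a time, retaining a $1/(6\mu)$ fraction in each round. Each step of a retained updater either touches an object reserved for that updater or is masked by steps of discarded updaters. At the end, the snapshots take too few steps to inspect the reserved objects of every retained updater.

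## 5 Lower Bounds for Shared Handles

**Theorem 6.**

*(a) Let $2\le k\le n$. If a $k$-shared camera is implemented from types with consensus number less than $k$, then $s\Lambda\ge n-1$.*

*(b) If a 2-shared camera is implemented from any types, but `readSnapshot` applies only reads and writes, then $s\Lambda\ge n-2$.*

*Proof.* Suppose the relevant inequality fails. Apply Lemma 5 with process 0 as the only reader. In part (a), all other processes are updaters. In part (b), process 1 is left idle and the remaining $n-2$ are updaters. Let $h$ be the handle that process 0 obtains.

Run $X_q$.`readSnapshot`$(h)$ by process 0 alone from each $D_i$. It returns 0 from $D_0$ and 1 from $D_u$. Hence, for some $i$, it returns 0 from $D_i$ and 1 from $D_{i+1}$. These two configurations must have different memories. Writing $D=D_i$, property 3 shows that process 0 returns 0 when run alone from $D$, and 1 when run alone from $Dq$.

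*(a)* Choose a set $T$ of $k$ processes containing 0 and $q$. From $D$, let $q$ complete its `vWrite`, and let the other members finish any pending `vWrite`. Each member then calls $X_q$.`readSnapshot`$(h)$. By linearizability, all these calls return the same bit in any one execution. Call that bit the *outcome*.

The tree of these executions is finite, and both outcomes occur in it. It therefore contains a *critical* configuration $E$, from which both outcomes are possible but every single step fixes the outcome. No member has returned from its `readSnapshot` in $E$. So $T$ splits into nonempty teams $T_0$ and $T_1$, where a first step by a member of $T_b$ leads to outcome $b$.

We now solve consensus among $j\le k$ processes by induction on $j$. The case $j=1$ is trivial. For $j\ge2$, assign the processes distinct roles in $T$, using at least one role from each team. The processes assigned to each team first agree on one of their inputs, using the induction hypothesis. Each writes the agreed value to a register for its team. It then plays its role, from that role's state in $E$, on a fresh shared copy of the memory of $E$. On obtaining outcome $b$, it decides the value in the register of team $b$.

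All processes obtain the same $b$. The first step on the copy was taken in a role from $T_b$, so that team's register has already been written. This is a wait-free consensus protocol. For $j=k$, it contradicts the assumption on the base objects.

*(b)* From $D$, let $q$ complete its `vWrite`, and let processes 0 and 1 each call $X_q$.`readSnapshot`$(h)$. Again there is a critical configuration $E$, in which neither call has returned. For some $p\in\{1,q\}$, a step by $p$ and a step by 0 fix opposite outcomes.

Suppose process 0 is about to write to the object that $p$ is about to access. Then running $p$ followed by 0 gives the same memory, and the same state of process 0, as running just 0. Process 0 returns the same bit when run alone from either configuration, a contradiction.

Otherwise, process 0 is about to read, or the two steps access different objects. The two orders of these steps then give the same memory and the same state of process 1. Running process 1 alone gives a contradiction. ∎

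For $w$-bit objects, part (a) gives

$$u\ \ge\ \frac{\log((n-1)/s)}{\log(6w+6)}.$$

For local updates it gives $s\ge n-1$, with no restriction on size. Part (b) applies even to algorithms with unbounded CAS objects, whose masking number is constant. If such an algorithm has constant-time snapshots and updates, its queries must sometimes use a read-modify-write operation.

Combining part (a) with Theorem 2 gives the exact requirement.

**Corollary 7.** *Let $1\le k=k(n)\le n$, and let $M\ge2n$ be polynomial in $n$. Consider $k$-shared cameras for executions with at most $M$ operations and $O(\log n)$-bit values. For large $n$, the smallest consensus number of a set of $\mathrm{polylog}(n)$-bit types that supports constant-time `takeSnapshot`, `vWrite` and `vRead` is exactly $k$.*

## 6 A Lower Bound for Private Handles

With private handles, Algorithm 1 needs no consensus, but its `readSnapshot` is slower than that of [23]. We show that this loss is necessary for the usual non-universal primitives.

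For sequences of operations applied from a given state, write $\equiv$ if they lead to the same state. Following Herlihy [13], an object is *interfering* if, from every state, any two operations $o,o'$ satisfy

$$oo'\equiv o'o,\qquad oo'\equiv o',\qquad\text{or}\qquad o'o\equiv o .$$

Examples are max registers, and words that support any combination of read, write, swap, test&set and fetch&add.

**Theorem 8.** *Every implementation of a camera with private handles from interfering objects satisfies*

$$4\,s\,u\,18^t\,\Lambda\ \ge\ n.$$

For $\mathrm{polylog}(n)$-bit objects, constant $u$ and $s\le n^{1-\varepsilon}$ therefore imply $t=\Omega(\log n)$. So Algorithm 1 is optimal for $k=1$ and polynomial $M$. For registers, swap, test&set, fetch&increment and max registers of any size, the theorem gives $\log s+u+t=\Omega(\log n)$. Each reader in the proof takes just one snapshot, so these bounds also apply to the interfaces of [4, 5].

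We first extend the interference property to sequences.

**Lemma 9.** *Suppose all base objects are interfering. For any memory and any sequences $\pi,\rho$ of base-object operations, there are subsequences $\pi'$ of $\pi$ and $\rho'$ of $\rho$ with $\pi\rho'\equiv\rho\pi'$.*

*Proof.* The claim is trivial if either sequence is empty. For two single operations it follows from the definition, since operations on different objects commute.

Next let $\pi=o$ be a single operation, and induct on the length of $\rho=o'\rho_1$. We have $o\bar o'\equiv o'\bar o$, where each barred operation is either the original or empty. If $\bar o$ is empty, take $\rho'=\bar o'\rho_1$ and $\pi'$ empty. Otherwise, induction from the memory after $o'$ gives $o\rho_1'\equiv\rho_1\pi'$, and we take $\rho'=\bar o'\rho_1'$.

Finally, induct on the length of $\pi=o\pi_1$. By the preceding case, $o\rho''\equiv\rho\bar o$ for a subsequence $\rho''$ of $\rho$. Induction from the memory after $o$ gives $\pi_1\rho'\equiv\rho''\pi_1'$. Hence $\pi\rho'\equiv o\rho''\pi_1'\equiv\rho\bar o\pi_1'$. ∎

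***The Readers.*** Suppose Theorem 8 is false, and let

$$r=3^t(u6^t+1)\le 2u\,18^t .$$

Then $n>2rs\Lambda$, so $n-r>rs\Lambda$. Apply Lemma 5 with $r$ readers and $n-r$ updaters. Number the readers $0,\dots,r-1$ in the order of their snapshots.

From each $D_i$, let every reader call $X_q$.`readSnapshot` on its own handle. We consider configurations reachable from the $D_i$ by steps of the readers and $q$. The snapshots were sequential and $X_q$ is written at most once. Consequently, in every such configuration, readers that have returned 0 have smaller numbers than readers that have returned 1.

***Classes.*** For $0\le\ell\le t$, a *class of level $\ell$* is the set of readers in one residue class modulo $3^{t-\ell}$. A class $Y$ of positive level splits into three classes $Y^0,Y^1,Y^2$ of the next lower level. A class of level $\ell$ is *ready* if each member has taken at least $t-\ell$ steps of its `readSnapshot`, counting dummy steps.

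A *block* is a sequence of steps by distinct processes. Let $\beta_Y$ be the block in which the members of $Y$ take one step each, in increasing order. For a class $Y$ that is ready in $C$, define

$$
f(C,Y)=\begin{cases}\text{the number of members of }Y\text{ that have returned }0&\text{if }Y\text{ has level }0,\\ f(C\beta_{Y^0},\,Y^0)&\text{otherwise.}\end{cases}
$$

This value depends only on the memory of $C$ and the states of the members of $Y$. The next lemma shows that it changes little when other processes take a step, or when we switch to another class.

**Lemma 10.** *There are numbers $a_\ell,b_\ell\ge0$ with $a_\ell+b_\ell=6^\ell$ such that, for classes $Y,Y'$ of level $\ell$:*

1. *If $Y$ is ready in $C$ and the block $\gamma$ contains no member of $Y$, then $|f(C\gamma,Y)-f(C,Y)|\le a_\ell$.*
2. *If $Y$ and $Y'$ are ready in $C$, then $|f(C,Y)-f(C,Y')|\le b_\ell$.*

*Proof.* At level 0, members of ready classes have returned, so take $a_0=0$. The members of two different classes alternate in the numbering, and the zeros form a prefix of their answers. So take $b_0=1$.

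Let $\ell\ge1$. Suppose $A,B,Z$ are distinct classes of level $\ell-1$ whose members have all taken at least $t-\ell$ steps in $C$. Suppose the block $\gamma$ contains no member of any of them. We claim that

$$
|f(C\gamma\beta_A,A)-f(C\beta_B,B)|\le2\cdot6^{\ell-1}. \tag{1}
$$

Put $\pi=\gamma\beta_A$ and $\rho=\beta_B$. These are blocks by disjoint sets of processes. Each process in them applies the operation that it is poised to apply in $C$, regardless of which other steps precede it. By Lemma 9, there are sub-blocks $\pi',\rho'$ such that $C\pi\rho'$ and $C\rho\pi'$ have the same memory. Let

$$E=C\pi\rho'\beta_Z,\qquad E'=C\rho\pi'\beta_Z .$$

No member of $Z$ occurs in $\pi$ or $\rho$. Thus $E$ and $E'$ have the same memory and the same states for members of $Z$, and $f(E,Z)=f(E',Z)$.

The block $\rho'\beta_Z$ contains no member of $A$, and both $A$ and $Z$ are ready in $E$. By the induction hypothesis,

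$$|f(C\pi,A)-f(E,A)|\le a_{\ell-1},\qquad |f(E,A)-f(E,Z)|\le b_{\ell-1}.$$

Likewise, $\pi'\beta_Z$ contains no member of $B$, so

$$|f(C\rho,B)-f(E',B)|\le a_{\ell-1},\qquad |f(E',B)-f(E',Z)|\le b_{\ell-1}.$$

Adding these four inequalities proves (1).

For part 1, apply (1) to $(A,B,Z)=(Y^0,Y^1,Y^2)$, once with $\gamma$ and once with the empty block. Both $f(C\gamma,Y)$ and $f(C,Y)$ are within $2\cdot6^{\ell-1}$ of $f(C\beta_{Y^1},Y^1)$. So take $a_\ell=4\cdot6^{\ell-1}$.

For part 2 with $Y\ne Y'$, apply (1) to $(A,B,Z)=(Y^0,(Y')^0,Y^1)$ with the empty block. So take $b_\ell=2\cdot6^{\ell-1}$. ∎

*Proof of Theorem 8.* Let $Y$ be the set of all readers. It is a class of level $t$ and is ready in every $D_i$.

If only readers run from $D_0$, they all return 0, so $f(D_0,Y)=r/3^t=u6^t+1$. From $D_u$ they all return 1, so $f(D_u,Y)=0$.

By Lemma 5, $f(D_{i+1},Y)$ equals $f(D_i,Y)$ or $f(D_iq,Y)$. By Lemma 10, it therefore differs from $f(D_i,Y)$ by at most $6^t$. Summing over $i<u$ gives $u6^t+1\le u6^t$, a contradiction. ∎

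## 7 Sharing Handles Without Consensus

We now show that the bounds of Theorem 6(a) are close to the best possible.

***Slow Snapshots.*** Run Algorithm 1 with $k=1$, and have each `takeSnapshot` immediately read all $n$ registers through its private handle. The resulting vector is a handle that anyone can use. Updates are local and take constant time, and a snapshot takes $O(n\log(nM))$ steps. For polynomial $M$, this is within a logarithmic factor of the bound $n-1$.

***Slow Updates.*** A *$d$-component max array* holds $d$ integers, initially 0. It supports `writeMax` on one component and an atomic read of all components. It can be implemented from a single-writer snapshot, so it has consensus number 1 [1]. Its masking number is at most $d+1$, because any $d+1$ operations include a read or two operations on the same component.

**Theorem 11.** *For $2\le d\le n$, registers and $d$-component max arrays implement an $n$-shared camera for executions with at most $M$ operations. A `takeSnapshot` takes one step, and every other operation takes $O(\log n/\log d)$ steps. Each base object holds $d\lceil\log_2(M+1)\rceil$ bits or one user value.*

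*Proof.* We use the construction of [2] on a $d$-ary tree of height $\lceil\log_d n\rceil$, with a leaf for each process. Every node $v$ has a table $T_v$ of registers, with $T_v[0]$ holding its initial contents. Each internal node also has a max array $A_v$, with one component per child.

The $j$th `vWrite` by $p$ stores its value in entry $j$ of its leaf's table. It then visits the ancestors of the leaf in order, carrying the index $j$. At ancestor $v$ it applies `writeMax` with this index to the component for the child it came from. It reads $A_v$, replaces the index by the sum of the components, and stores the vector it read at that index of $T_v$.

A `takeSnapshot` returns the contents of the root's max array. A `readSnapshot` starts from that vector and follows indices through the tables down to a leaf. A `vRead` does both.

The states of $A_v$ increase componentwise, so each is determined by its sum. Thus all writes to one table entry store the same vector. An entry is written before its index is passed to the parent. By induction on height, each such index denotes a fixed version number for every leaf below $v$, and larger indices denote componentwise larger version numbers. Also, an index is at most the number of writes begun below $v$, which gives the stated width.

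The root cannot denote version $j$ of $X_p$ before that write begins, and it does so by the time the write ends. Linearize the write at the first step after which the root denotes this version. Linearize `takeSnapshot` and `vRead` at their reads of the root. Each then obtains exactly the latest versions linearized before it. ∎

For $s=1$, Theorem 6(a) gives $u\ge\log(n-1)/\log(6d+6)$ for these objects, so the update time is optimal for every $d$. For polynomial $M$ and $\log^{1+\varepsilon}n\le w\le n$, choosing $d=\Theta(w/\log n)$ gives the last row of Table 1.

***Summary.*** With word-size objects, deterministic wait-free snapshots and updates in constant time need exactly as much consensus as there are readers of one handle. Private handles remove that need, but interfering objects then pay logarithmic time to read a snapshot. We have not determined whether Theorem 8 extends to all word-size objects of small consensus number. Our algorithms also leave open multi-writer registers and executions with no known length bound, and they do not reclaim memory.

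## A Detailed Proof of Correctness of Algorithm 1

Fix a finite execution with at most $M$ operations. Whenever the clock changes, it increases by exactly 1. Hence all inputs to `approx` are integers in $[0,2^R]$.

### A.1 Approximate Agreement

**Lemma 12.** *For a fixed register and version $j$, the outputs of `approx` are integers between its smallest and largest inputs. Any two outputs differ by at most 1.*

*Proof.* We show that all calls entering the round for $\delta$ have values in one interval $[a,a+2\delta]$, where $a$ is a multiple of $2\delta$. This holds in the first round. An integer $z$ is an odd multiple of only one power of two, so different rounds use different flags.

Let $z^*=a+\delta$. Every call whose value is not $z^*$ considers $z^*$ on Line 26. The only other points that can be considered are $a-\delta$ and $a+3\delta$. All values lie on one side of each of those points, so the test on Line 29 fails there.

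A value can therefore move only to $z^*$, and only if values on both sides of $z^*$ have entered the round. This keeps it between the smallest and largest inputs.

Two calls on opposite sides of $z^*$ each set their own flag before reading the other's. They cannot both finish the round without moving. So all values leaving the round lie in $[a,z^*]$, or all lie in $[z^*,a+2\delta]$. This proves the invariant, and the last round leaves an interval of length 1. ∎

### A.2 Linearization Points

Linearize a `takeSnapshot` that reads $c$ when the clock changes from $c$ to $c+1$, breaking ties by handle. This change follows Line 2 and occurs no later than Line 3. A pending call for which it never occurs is omitted. Handles are distinct, and snapshots are linearized in increasing order of handle. When the clock is $c$, the snapshots already linearized are exactly those with handles less than $nc$.

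Fix a register. Version $j\ge1$ is *published* when `top` is set to $j$. Its *window* runs from that step to the first write to `ts[j]`, or to the end of the execution if there is no such write. Let $\alpha_j$ and $\omega_j$ be the clock values at the two ends of the window. A `vWrite` or `vRead` that completes `estimate(j)` does so no earlier than the end of the window. In particular, the windows of successive versions are disjoint and in order.

**Lemma 13.** *For $j\ge1$, every value returned by `estimate(j)` lies in $[\alpha_j,\omega_j]$.*

*Proof.* Every call starts after version $j$ is published. Every value returned is written to `ts[j]` by a call that read it from the clock and then found `ts[j]` equal to `TBD`. That clock read occurred inside the window. ∎

Call a `readSnapshot`$(h)$ on this register *decisive* if it is the first call with handle $h$ to pass Line 22. At most $k$ calls propose to `dec[h]`. Thus all completed calls with handle $h$ return the version that the decisive call computed on Line 21.

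**Lemma 14.** *For each published version $j\ge1$, there is an integer $\theta_j\in[n\alpha_j,n\omega_j]$ with the following property. If a decisive call with handle $h$ obtains $x$ from `approx` for version $j$, then $x\le h$ if and only if $\theta_j\le h$.*

*Proof.* If no call to `approx` for version $j$ returns, take $\theta_j=n\alpha_j$. Otherwise, let $y$ be the smallest output. By Lemma 12, every output is $y$ or $y+1$.

Set $\theta_j=y+1$ if there is a decisive call for handle $y$ that obtained $y+1$ for version $j$. Set $\theta_j=y$ otherwise. In either case $\theta_j$ is an output, so it lies in the required interval by Lemmas 12 and 13.

If $h<y$, both inequalities in the statement are false. If $h>y$, both are true. If $h=y$, they agree by the choice of $\theta_j$. ∎

At the start of the window of version $j$, the snapshots already linearized are those with handles below $n\alpha_j$. At its end, they are those with handles below $n\omega_j$. We can therefore linearize the $j$th `vWrite` inside the window, after exactly those snapshots whose handles are less than $\theta_j$. This position may be between two snapshots linearized at the same step. A write that never publishes its version is omitted.

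Linearize a completed `vRead` that reads $j$ from `top` at that read or immediately after the $j$th `vWrite`, whichever is later. For $j=0$, use the read. This point lies within the operation, because the operation completes `estimate(j)`. Linearize a completed `readSnapshot` at its last step.

### A.3 Proof of Correctness

*Proof of Theorem 2.* A `vRead` that returns version $j$ is linearized after write $j$. Its read of `top` and the window of version $j$ both precede the publication of version $j+1$. So it is linearized before write $j+1$, and its response is correct.

Set $\theta_0=0$. A `readSnapshot`$(h)$ must return the largest published version $i$ with $\theta_i\le h$. Consider the decisive call. Let $c=\lfloor h/n\rfloor$, and let $J$ and $j$ be the values computed on Lines 19 and 20. The entries of `low` are nondecreasing and begin with 0, so Line 20 is well defined.

- If $i>J$, version $i$ was published after the `takeSnapshot` returned $h$. Hence $\alpha_i\ge c+1$ and $\theta_i>h$.
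- If $j<i\le J$, then $\alpha_i\ge\texttt{low}[i]>c$. Again $\theta_i>h$.
- If $1\le i<j$, write $i$ finished before write $j$ began. Hence $\omega_i\le\texttt{low}[j]\le c$ and $\theta_i\le h$.

If $j\ge1$, Lemma 14 shows that Line 21 keeps $j$ exactly when $\theta_j\le h$, and otherwise selects $j-1$. If $j=0$, every input to `approx` is 0, so Line 21 keeps 0. In each case the decisive call computes the correct version.

The binary search takes $O(\log M)$ steps, and each of the $R$ rounds of `approx` takes at most four. Everything else takes constant time. Every stored index or clock value has $O(\log(nM))$ bits.

Finally, a max register can be implemented from registers [1], so it does not affect the consensus number. This settles $k=1$. For $k\ge2$, a $k$-consensus object solves consensus for $k$ processes. Suppose these objects and registers solved it for $k+1$ processes. By the standard argument of [13], in a critical configuration all processes would be poised on the same $k$-consensus object.

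Take two orders of their $k+1$ steps that start with processes fixing opposite decisions and end with the same third process. Both orders leave the object in its fixed state and return $\bot$ to the third process. That process cannot distinguish them when run alone, a contradiction. ∎

## B Proof of Lemma 5

We first construct a set $V$ of at least $N/\Lambda$ updaters, pairwise disjoint sets $O_q$ of base objects for $q\in V$, and configurations $C_{q,0},\dots,C_{q,u}$. Each configuration will be reached by steps of the updaters' `vWrite(1)` operations, and the following will hold.

- **(H1)** Process $q$ has taken $i$ steps in $C_{q,i}$.
- **(H2)** All the $C_{q,0}$ have the same memory. The memory of $C_{q,i}$ differs from it only on $O_q$.
- **(H3)** For $i<u$, the memory of $C_{q,i+1}$ equals that of $C_{q,i}$ or that of $C_{q,i}q$.

If updates are local, let $V$ contain all updaters. Let $C_{q,i}$ be the result of $i$ steps by $q$ alone, and let $O_q$ contain the objects modified in that run. Properties (H1)–(H3) are immediate. For the general case we use an induction.

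***Families.*** A *$j$-family* consists of a set $V$ of updaters, an assignment of owners in $V$ to some of the base objects, and a configuration $C_\tau$ for every $\tau\in\{0,\dots,j\}^V$. Each $C_\tau$ is reached by steps of the updaters' writes, and:

- **(F1)** Each $q\in V$ has taken $\tau_q$ steps, and its state depends only on $\tau_q$.
- **(F2)** The state of an object owned by $q$ depends only on $\tau_q$. An unowned object has the same state for every $\tau$.
- **(F3)** If $\tau'$ is obtained by increasing $\tau_q$ by 1, then the memory of $C_{\tau'}$ equals that of $C_\tau$ or that of $C_\tau q$.

If the memory changes in (F3), then by (F2) the step accesses an object owned by $q$.

The initial configuration is a 0-family containing all updaters, with no owned objects. We can *restrict* a $j$-family to a subset of $V$ by fixing $\tau_p=j$ for every removed process $p$ and declaring its objects unowned. The result is again a $j$-family.

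**Claim 15.** *From a $j$-family on $V$, one can construct a $(j+1)$-family on at least $|V|/(6\mu)$ processes.*

*Proof.* By (F1), when $\tau_q=j$, process $q$ is poised to apply a fixed operation to a fixed object $x_q$. Draw an arc from $q$ to the owner of $x_q$, if that owner exists and is not $q$. Every vertex has out-degree at most 1. Every subgraph therefore has a vertex of degree at most 2, so the graph is 3-colorable.

Restrict the family to an independent set $V'$ of size at least $|V|/3$. Now each $x_q$ is unowned or owned by $q$.

For each object $x$ with nonempty $P_x=\{q\in V':x_q=x\}$, we select *survivors*. Each survivor $q$ receives two blocks: $\sigma_q$, which contains $q$, and $\sigma'_q$, which does not.

- Suppose $x$ is owned, so that $|P_x|=1$, or suppose $|P_x|<\mu$. Select one $q\in P_x$. Let $\sigma_q$ be its single step and let $\sigma'_q$ be empty. In the new family, $q$ will own $x$.

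- Otherwise $x$ is unowned, and has a fixed state $v_0$. Form $\lfloor|P_x|/\mu\rfloor$ disjoint groups of $\mu$ processes from $P_x$. Treat them in order. For group $i$, Definition 3 gives two blocks of its members that lead from $v_{i-1}$ to a common state $v_i$. Select a process $q$ that occurs in just one of them. Name that block $\sigma_q$ and the other $\sigma'_q$. Object $x$ stays unowned.

At least $|P_x|/(2\mu)$ members of each $P_x$ survive, so the set $V''$ of survivors has the required size. The blocks of different survivors involve disjoint sets of processes. Restrict the $j$-family to $V''$. Survivors keep the objects they already own.

For $\tau\in\{0,\dots,j+1\}^{V''}$, start from the old configuration indexed by the coordinatewise minimum of $\tau$ and $j$. Go through the survivors in a fixed order that respects the order of the groups on each object. Run $\sigma_q$ if $\tau_q=j+1$, and run $\sigma'_q$ otherwise. Every process that takes a step here has taken exactly $j$ steps, so it applies the intended operation. The result is the new $C_\tau$.

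A survivor of the first kind finds $x_q$ in a fixed state when it takes step $j+1$. Afterwards, the state of $x_q$ depends only on $\tau_q$. An object of the second kind passes through the same states $v_0,v_1,\dots$ between groups, whichever blocks are chosen. So its final state is fixed, and each of its survivors receives a fixed response. This proves (F1) and (F2).

For (F3), raising $\tau_q$ from $j$ to $j+1$ changes the memory by $q$'s step if $q$ is of the first kind. It leaves the memory unchanged if $q$ is of the second kind. When $\tau_q$ is raised to a value at most $j$, the same blocks are appended to both old configurations. These blocks contain no step of $q$ and access no object that $q$ owned in the old family. Hence (F3) is inherited. ∎

Applying the claim $u$ times gives a $u$-family on at least $N/(6\mu)^u$ processes. Let $O_q$ be the objects owned by $q$. Let $C_{q,i}$ be the configuration with $\tau_q=i$ and all other coordinates 0. Then (F1)–(F3) give (H1)–(H3).

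*Proof of Lemma 5.* From the common memory in (H2), let the readers perform their snapshots one after another. Call this sequence of steps $S$. It accesses at most $rs$ objects. Since $|V|\ge N/\Lambda>rs$ and the sets $O_q$ are disjoint, there is a $q\in V$ such that $S$ accesses no object in $O_q$.

By (H2), the same steps $S$ can be taken, with the same responses, from every $C_{q,i}$. Put $D_i=C_{q,i}S$. Property 1 follows, and (H1) gives property 2.

If $C_{q,i}$ and $C_{q,i+1}$ have the same memory, so do $D_i$ and $D_{i+1}$. Otherwise, by (H2) and (H3), their memories differ by a step of $q$ on an object in $O_q$. That step commutes with $S$, so $D_{i+1}$ has the same memory as $D_iq$. This is property 3. ∎
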